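\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\Bes}{\widetilde B^{2-2/p}_{q,p}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}

\title{Local finite-time stabilization of Navier--Stokes equations in the energy space and in Besov spaces by a single interior localized actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the incompressible Navier--Stokes equations with no-slip boundary conditions in a smooth bounded connected domain of dimension $d=2$ or $3$, driven by a stationary force in $L^q$, $q>d$. Given any equilibrium $y_e$, however unstable, and any nonempty open set $\omega$ in the domain, we construct one H\"older continuous force profile, supported in $\omega$ and depending on $y_e$, and a nonlinear sampled-data feedback law for its real amplitude. Every closed-loop Leray--Hopf solution that starts sufficiently close to $y_e$ in $L^2$ is equal to $y_e$ after a finite time, of order at most $|\log\|y_0-y_e\||^{-1/4}$. The deviation and the control stay below $C\|y_0-y_e\|^\kappa$, where $\kappa<1/2$ may be prescribed. For data close to $y_e$ in the Besov spaces used by Lasiecka, Priyasad and Triggiani, the solution is unique and strong, and the bound holds in the Besov norm. Their theorem gives exponential decay by a linear feedback, with as many actuators as the largest geometric multiplicity of an unstable eigenvalue. We also show that, for $d=3$, no finite family of actuators can bring all nearby states to $y_e$ in a fixed time with a control bound of exponent $\kappa>1/2$.
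\end{abstract}

\section{Introduction}

\subsection{The controlled Navier--Stokes equations}
Throughout the paper, $\Omega\subset\R^d$, $d=2,3$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$, and $\omega$ is a nonempty open subset of $\Omega$. We fix a viscosity $\nu>0$ and a force $f\in L^q(\Omega)$, $d<q<\infty$. The system to be controlled is
\begin{equation}\label{NS}
\begin{aligned}
y_t-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi&=f(x)+\mu(t)b(x),\qquad \dv y=0 &&\text{in }(0,\infty)\times\Omega,\\
y&=0&&\text{on }(0,\infty)\times\Gamma,\\
y(0)&=y_0&&\text{in }\Omega .
\end{aligned}
\end{equation}
The \emph{actuator} $b$ is a fixed real vector field supported in $\omega$. The only input is the real number $\mu(t)$.

\medskip\noindent\textbf{Notation.} The norm and inner product of $L^2(\Omega)$, for scalars, vectors or matrices, are $\|\cdot\|$ and $(\cdot,\cdot)$. We put $H=L^2_\sigma(\Omega)$ and $V=H\cap H^1_0(\Omega)$, and $P$ is the Helmholtz projection. We write $(\nabla\phi)_{ij}=\partial_j\phi_i$, $\D\phi=\frac12(\nabla\phi+\nabla\phi^T)$ and $(\dv F)_i=\sum_j\partial_jF_{ij}$. The ball of radius $r$ about the origin is $B_r$.

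\subsection{The stationary equations}
We fix any solution $(y_e,\pi_e)\in (W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega))\times W^{1,q}(\Omega)$ of
\begin{equation}\label{steady}
-\nu\Delta y_e+(y_e\cdot\nabla)y_e+\nabla\pi_e=f,\qquad \dv y_e=0 .
\end{equation}
At least one exists, see \cite[Theorem 1.1]{LPT}. Since $q>d$, we have $y_e\in C^1(\overline\Omega)$. Nothing is assumed about the size of $y_e$ or about the spectrum of the linearization at $y_e$.

\subsection{Main goal}
For $1<p<2q/(2q-1)$, let
\[
\Bes=\{g\in B^{2-2/p}_{q,p}(\Omega):\ \dv g=0,\ g\text{ is tangent to }\Gamma\}.
\]
The main theorem of Lasiecka, Priyasad and Triggiani \cite[Theorem 2.5]{LPT} provides a linear feedback, localized in $\omega$, under which
\begin{equation}\label{LPT}
\|y(t)-y_e\|_{\Bes}\le Ce^{-\gamma t}\|y_0-y_e\|_{\Bes}
\end{equation}
for $y_0$ close to $y_e$ in $\Bes$. It uses $K$ complex actuators, or up to $2K$ real ones, where $K$ is the largest geometric multiplicity of an unstable eigenvalue of the Oseen operator.

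Our goal is to replace the $K$ actuators by \emph{one real actuator}, and exponential decay by \emph{exact arrival at $y_e$ in finite time}, for all data close to $y_e$ in $L^2$. This is Theorem \ref{thm:y}. The price is a nonlinear sampled-data feedback, and a H\"older dependence on the initial deviation in place of the linear dependence in \eqref{LPT}.

\subsection{Qualitative orientation}

\subsubsection{Past literature}
\emph{Fixed finite families of actuators.} Local exponential stabilization by finitely many interior actuators goes back to Barbu and Triggiani \cite{BT}. Badra and Takahashi \cite{BaT} identified the largest geometric multiplicity as the minimal number of actuators for the linearized problem, and \cite{LPT} works with this number in the $L^q$ and Besov setting. Huang, Huang, Liu and Zhuo \cite{HHLZ} recently treated the rest state in dimension three. For a prescribed decay rate, they show that Lipschitz controllers need as many actuators as the largest multiplicity of a Stokes eigenvalue below that rate. If this number is at least two, it suffices even for semiglobal stabilization. On tori, Buffe, Duca and Parada \cite{BDP} obtained global approximate controllability with $8$ localized profiles for $d=2$ and $24$ for $d=3$. In all these results the target is approached but need not be reached.

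\medskip\noindent\emph{Growing or infinite families.} Exact controllability to trajectories by forces distributed in $\omega$ is known locally \cite{FGIP} and globally \cite{HLZ}. It persists for forces $\zeta(t,x)e$ with a prescribed direction $e$. See Huang, Liu, Zhang and Zhuo \cite{HLZZ}, who attribute the first proof to Liao, L\"u, Wang and Zhang. Xiang \cite{X} stabilized the planar system at rest in finite time, by feedbacks whose rank tends to infinity. Xiang, Xiao and Zhang \cite{XXZ} proved quantitative rapid stabilization near planar steady states.

We are not aware of an earlier result that brings the no-slip system exactly to an equilibrium, from all nearby states, with a fixed finite number of actuators.

\subsubsection{What is gained, and what is not}
\begin{enumerate}[(i)]
\item One actuator suffices, whatever the multiplicities are. The lower bounds of \cite{BaT,HHLZ} do not apply, because our law is not Lipschitz at the equilibrium.
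\item The equilibrium is reached by time $T\le1$ from an $L^2$-ball of radius $\exp(-C/T^4)$. In particular one law gives every exponential rate at once.
\item Smallness is required only in $L^2$, and for $d=3$ all Leray--Hopf solutions of the closed loop are covered.
\item For $d=3$, the threshold $1/2$ for the H\"older exponent of the control cannot be raised by any finite family of actuators (Theorem \ref{thm:sharp}). We do not decide the endpoint $1/2$.
\end{enumerate}
Unlike \cite{HHLZ}, the result is local. The actuator depends on $\Omega,\omega,\nu,y_e$. The feedback reads the full state at the sampling instants. The frequencies involved are very large, and we make no claim of practicality.

\subsection{Comparison of the method with prior work}
The control acts through the quadratic term. This idea underlies the power series method of Coron and Cr\'epeau \cite{CC} and the method of Agrachev and Sarychev \cite{AS}. Beauchard and Marbach \cite{BM} recovered infinitely many directions in this way with one scalar input, for a one-dimensional heat equation with a specially designed nonlinearity. Iteration over shrinking time intervals follows \cite{LR,CN,X}.

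The closest argument is that of \cite[Lemma 2.1 and Proposition 3.2]{HLZZ}. There the linearized equation is controlled by a symmetric stress, the stress is produced by waves of square-root amplitude, and the procedure is iterated. Our proof has the same outline. In \cite{HLZZ}, however, the spatial shape of the force is chosen anew at every step. Here one profile, chosen in advance, must produce all the stresses.

The new ingredient is the construction of this profile. We store $\ell^2$ prescribed stresses in its response at $\ell^2$ temporal frequencies, at a cost of only $e^{C\ell}$. For $d\le3$, that many stresses suffice to contract the state by $e^{-\ell}$ in a time of order $\ell^{-1/4}$. The rank-one decomposition of a stress is borrowed from convex integration \cite{DS}. To keep the different scales from interfering, the profile is assembled from disjoint copies of a compactly supported steady Euler flow, which for $d=3$ is that of Gavrilov \cite{Ga}. Such superpositions appear in \cite{CLV}, and one of the actuators in \cite{HHLZ} is also a steady Euler flow.

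\subsection{The translated $z$-problem and its abstract model}\label{sec:z}
After a translation and a rescaling of space, time and velocity, we may assume that
\begin{equation}\label{norm}
\nu=1,\qquad \overline{B_3}\subset\omega .
\end{equation}
This normalization is in force everywhere except in the statement of Theorem \ref{thm:y}. Let $A=-P\Delta$, with $\calD(A)=H^2(\Omega)\cap V$. The Oseen operator and its adjoint have the same domain and are given by
\[
\A z=-Az-P\dv(y_e\otimes z+z\otimes y_e),\qquad \A^*\phi=-A\phi+2P\big((\D\phi)y_e\big).
\]
The deviation $z=y-y_e$ solves
\begin{equation}\label{z}
z'=\A z-P\dv(z\otimes z)+\mu(t)Pb,\qquad z(0)=z_0=y_0-y_e .
\end{equation}
A \emph{Leray--Hopf solution} on $[0,T]$ is a weak solution $z\in C_w([0,T];H)\cap L^2(0,T;V)$ such that
\[
\|z(t)\|^2+2\int_s^t\|\nabla z\|^2\le\|z(s)\|^2+2\int_s^t\big[\mu\,(b,z)-((z\cdot\nabla)y_e,z)\big]\qquad(s\le t\le T)
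\]
for $s=0$ and for almost every $s$. Since $y_e$ is an admissible test function, this is the usual notion for $y$. Such solutions exist for all $z_0\in H$ and $\mu\in L^2(0,T)$, and they satisfy the variation of parameters formula; see \cite{So}. By Gronwall's lemma and the inequality $\|z\|_{L^4}\le C\|z\|^{1/4}\|z\|_{H^1}^{3/4}$, for the same $s$,
\begin{equation}\label{energy}
\sup_{[s,T]}\|z\|+\|z\|_{L^2(s,T;H^1)}+\|z\|_{L^{8/3}(s,T;L^4)}\le C\big(\|z(s)\|+\|b\|\,\|\mu\|_{L^2(s,T)}\big),
\end{equation}
with $C$ uniform for bounded $T$.

\subsection{Auxiliary results}\label{sec:aux}
\noindent\textbf{(a) The Oseen semigroup.} We use the classical regularity theory of the Stokes system in $L^2$ and $L^6$, and the boundedness of $P$ on $L^6$ and $H^1$. The eigenvalues of $A$ satisfy $cj^{2/d}\le\Lambda_j\le Cj^{2/d}$. See \cite{CF,So}. Since $\A$ is a first order perturbation of $-A$, its semigroup is holomorphic in $\re t>0$. For $m=0,1,2$, $N\ge0$ and bounded $|t|$,
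\begin{align}
\|e^{t\A}\phi\|_{H^m}&\le C|t|^{-m/2}\|\phi\| &&(|\arg t|\le\pi/4),\label{sg1}\\
\|\A^Ne^{t\A}\phi\|_{W^{2,6}}&\le C_Nt^{-N-3/2}\|\phi\| &&(t>0),\label{sg2}\\
\|(i\sigma-\A)^{-1}\phi\|_{H^m}&\le C|\sigma|^{m/2-1}\|\phi\| &&(\sigma\in\R,\ |\sigma|\text{ large}).\label{res}
\end{align}
The same estimates hold for $\A^*$. By duality,
\begin{equation}\label{sg3}
\|e^{t\A}P\dv F\|\le Ct^{-1/2}\|F\| .
\end{equation}
We also recall that $W^{2,6}(\Omega)\subset W^{1,\infty}(\Omega)$.

\medskip\noindent\textbf{(b) The Carleman estimate of Imanuvilov and Puel \cite{IP}.} Let $B\Subset\Omega$ be a ball. There is $\eta\in C^2(\overline\Omega)$, positive in $\Omega$, zero on $\Gamma$, and without critical points outside $B$. Put $\Theta=e^{\lambda\eta}\ge1$. There is $C_0$ such that, for all large $\lambda$ and $s$, the following holds. If $u\in H^1(\Omega)$ vanishes on $B$ and $\Delta u=g+\dv G$ with $g,G\in L^2(\Omega)$, then
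\begin{equation}\label{IP}
\|e^{s\Theta}\nabla u\|+s\lambda\|e^{s\Theta}\Theta u\|\le C_0\Big(s^{1/4}e^s\|u\|_{H^{1/2}(\Gamma)}+s^{-1/2}\|e^{s\Theta}g\|+s^{1/2}\|e^{s\Theta}\Theta^{1/2}G\|\Big).
\end{equation}
The constant $C_0$ is independent of $s$ and $\lambda$.

\medskip\noindent\textbf{(c) Steady Euler flows.} By a \emph{steady Euler flow} we mean a solenoidal field $U\in C_c^\infty(\R^d)$ such that $(U\cdot\nabla)U$ is a gradient. This class is preserved by rigid motions, dilations, multiplication by real constants, and finite sums with disjoint supports. It contains a field with nonzero angular momentum. For $d=2$, take $g(|x|^2)x^\perp$ with a bump function $g\ge0$. For $d=3$, take the axisymmetric flow of \cite[Section 3, formula (6)]{Ga} with a nonnegative cutoff. Its azimuthal component is nonnegative and not identically zero.

\medskip\noindent\textbf{(d) Maximal regularity \cite[Theorem 1.6]{LPT}.} Let $1<p<2q/(2q-1)$ and
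\[
X_{p,q}=L^p(0,1;W^{2,q}\cap W^{1,q}_0)\cap W^{1,p}(0,1;L^q_\sigma)\subset C([0,1];\Bes).
\]
For $w_0\in\Bes$ and $g\in L^p(0,1;L^q_\sigma)$, the solution of $w'=\A w+g$, $w(0)=w_0$, satisfies
\[
\|w\|_{X_{p,q}}\le C\big(\|w_0\|_{\Bes}+\|g\|_{L^p(0,1;L^q)}\big).
\]

\section{Main results}

\subsection{Orientation}
\noindent\underline{Step 1}. We control the linearized equation by finitely many symmetric stresses supported in a thin spherical shell (Theorem \ref{thm:w}).

\smallskip\noindent\underline{Step 2}. We apply Step 1 on a sequence of disjoint shells, with increasing accuracy. We then construct one actuator whose mean Reynolds stresses, at suitable frequencies, are all the stresses so obtained (Theorem \ref{thm:b}).

\smallskip\noindent\underline{Step 3}. We drive the actuator at these frequencies and iterate. This settles the $z$-problem (Theorem \ref{thm:z}) and the original $y$-problem (Theorem \ref{thm:y}, the main result).

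\subsection{Contraction of the linearized $w$-problem by finitely many stresses}
Fix $\theta\in C_c^\infty(1/8,7/8)$ with $0\le\theta\le1$ and $\theta=1$ on $[1/4,3/4]$. For an integer $\ell\ge64$, let
\begin{equation}\label{par}
h=\ell^{-1/4},\qquad J=\ell^2,\qquad 1\le r\le\tfrac32,\qquad \tfrac1\ell\le\tau\le\tfrac1{64},\qquad S_m=\{x:\ ||x|-r|<m\tau\}.
\end{equation}

\begin{thm}\label{thm:w}
There are constants $C,C_m$ such that, for all large $\ell$ and all $r,\tau$ as in \eqref{par}, there exist symmetric matrix fields $\Sigma_1,\dots,\Sigma_J\in C_c^\infty(S_4)$ and functions $p_1,\dots,p_J\in C^\infty([0,h];H)$ with
\begin{equation}\label{Sp}
\sum_{j=1}^J\Sigma_j=0,\qquad\|\Sigma_j\|_{C^3}\le e^{C\ell},\qquad\|p_j(t)\|\le\tfrac12,\qquad\|p_j^{(m)}(t)\|\le C_mh^{-m}\quad(m\ge1),
\end{equation}
and with the following property. For every $w_0\in H$, the solution of
\begin{equation}\label{w}
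w'=\A w-\theta(t/h)^2\sum_{j=1}^J(w_0,p_j(t))\,P\dv\Sigma_j,\qquad w(0)=w_0,
\end{equation}
where the source is zero for $t>h$, satisfies $\|w(2h)\|\le e^{-\ell}\|w_0\|$.
\end{thm}

\subsection{One actuator that produces all the stresses}
Let $a$ be a large integer. For $n\ge1$ set
\begin{equation}\label{levels}
M=22a,\qquad\ell_n=M^n,\qquad h_n=\ell_n^{-1/4},\qquad\delta_n=e^{-a\ell_n},\qquad\sigma_{n,j}=\delta_n^{-20}e^{2j/\ell_n}\quad(1\le j\le\ell_n^2).
\end{equation}
Let $\Sigma_{n,j}$ and $p_{n,j}$ be given by Theorem \ref{thm:w} with $\ell=\ell_n$, $r=1+2^{-n}$ and $\tau=2^{-n-5}$. The corresponding shells $S_6$ are pairwise disjoint and lie in $B_2$.

\begin{thm}\label{thm:b}
There is a constant $C$ such that, for every sufficiently large integer $a$, there exists a real solenoidal field $b\in C^{1/11}(\R^d)$, supported in $\overline{B_2}$ and with $|b|\le1$, for which the fields
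\[
W_{n,j}=\delta_n^{-3}\,i\sigma_{n,j}(i\sigma_{n,j}-\A)^{-1}b
\]
satisfy, for all $n,j$ and all $\phi\in V\cap W^{2,6}(\Omega)$,
\begin{equation}\label{stress}
\Big|\Big(\tfrac12\re(W_{n,j}\otimes\overline{W_{n,j}})-\Sigma_{n,j},\ \nabla\phi\Big)\Big|\le e^{C\ell_n}\delta_n\|\phi\|_{W^{2,6}} .
\end{equation}
\end{thm}

\subsection{Local finite-time stabilization of the translated $z$-problem}\label{sec:law}
For $z\in H$ and $0\le t\le h_n$, define
\begin{equation}\label{F}
F_n(t,z)=-\delta_n^{-3}\,\theta(t/h_n)\sum_{j=1}^{\ell_n^2}\sigma_{n,j}\sqrt{\|z\|+(z,p_{n,j}(t))}\ \sin(\sigma_{n,j}t),
\end{equation}
and put $F_n(t,z)=0$ for $t>h_n$. Given a positive integer $L$ and $0<\|z\|\le e^{-L\ell_1}$, the \emph{level} $n(z)$ is the integer $n$ such that
\begin{equation}\label{level}
e^{-L\ell_{n+1}}<\|z\|\le e^{-L\ell_n}.
\end{equation}
The feedback law is the following time-invariant sampling rule. Starting from $t_0=0$, set
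\begin{equation}\label{law}
n_i=n(z(t_i)),\qquad t_{i+1}=t_i+3h_{n_i},\qquad\mu(t)=F_{n_i}(t-t_i,z(t_i))\quad(t_i\le t\le t_{i+1}).
\end{equation}
If $z(t_i)=0$, the sampling stops and $T_*=t_i$. Otherwise $T_*=\lim t_i$. After $T_*$ we set $\mu=0$. A \emph{closed-loop solution} is obtained by taking an arbitrary Leray--Hopf solution on each successive sampling interval, and after $T_*$.

\begin{thm}\label{thm:z}
Fix $a$ sufficiently large, and let $b$ be given by Theorem \ref{thm:b}. For every $\kappa\in(0,1/2)$ there are $L$, $C$ and $\varepsilon\in(0,1)$ such that the following holds for $0<\|z_0\|\le\varepsilon$. The rule \eqref{law} is defined at every step, whichever Leray--Hopf solutions are chosen. Every closed-loop solution is a Leray--Hopf solution of \eqref{z} on $[0,\infty)$, its input $\mu$ is continuous, and
\begin{equation}\label{zconc}
T_*\le C\Big(\log\frac1{\|z_0\|}\Big)^{-1/4},\qquad z(t)=0\ \ (t\ge T_*),\qquad\|z(t)\|+|\mu(t)|\le C\|z_0\|^\kappa\ \ (t\ge0).
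\end{equation}
\end{thm}

\subsection{Local finite-time stabilization of the original $y$-problem}

\begin{thm}[Main result]\label{thm:y}
Let $\Omega\subset\R^d$, $d=2,3$, be smooth, bounded and connected, and let $\omega\subset\Omega$ be open and nonempty. Let $\nu>0$, let $f\in L^q(\Omega)$ with $d<q<\infty$, and let $(y_e,\pi_e)$ be any equilibrium as in \eqref{steady}. There is a real, solenoidal, H\"older continuous field $b$, compactly supported in $\omega$, with the following property. For every $\kappa\in(0,1/2)$ there is a sampled-data law, of the form \eqref{F}--\eqref{law} in $z=y-y_e$ after the normalization \eqref{norm}, such that:
\begin{enumerate}[(i)]
\item There are $C$ and $\varepsilon\in(0,1)$ such that, for $y_0\in H$ with $\|y_0-y_e\|\le\varepsilon$, closed-loop solutions of \eqref{NS} exist, and each of them satisfies
\begin{gather*}
\|y(t)-y_e\|+|\mu(t)|\le C\|y_0-y_e\|^\kappa\qquad(t\ge0),\\
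y(t)=y_e,\quad\mu(t)=0\qquad\text{for }t\ge C\,\big|\log\|y_0-y_e\|\big|^{-1/4}.
\end{gather*}
The input $\mu$ is continuous.
\item Let $1<p<2q/(2q-1)$. If $\|y_0-y_e\|_{\Bes}$ is sufficiently small, then the closed-loop solution is unique, belongs to $C([0,\infty);\Bes)$, equals $y_e$ for $t\ge1$, and satisfies
\[
\sup_{t\ge0}\|y(t)-y_e\|_{\Bes}+\|y-y_e\|_{X_{p,q}}+\|\nabla(\pi-\pi_e)\|_{L^p(0,\infty;L^q)}\le C\|y_0-y_e\|_{\Bes}^\kappa .
\]
\end{enumerate}
\end{thm}

In particular, the scalar-input system \eqref{NS} is locally exactly controllable to $y_e$ in every time $T\in(0,1]$, from a ball in $H$ of radius $\exp(-C/T^4)$.

\subsection{The threshold $1/2$ cannot be raised}

\begin{thm}\label{thm:sharp}
Let $b_1,\dots,b_K\in L^2(\Omega)$, and replace $\mu b$ in \eqref{z} by $\sum_k\mu_kb_k$. Assume that $d=3$, or that $\A$ has an eigenvalue of geometric multiplicity greater than $K$. Let $T>0$ and $\kappa>1/2$. Then there are no constants $C,\varepsilon>0$ such that every $z_0\in\calD(A)$ with $\|Az_0\|\le\varepsilon$ admits a control with $\|\mu\|_{L^2(0,T)}\le C\|Az_0\|^\kappa$ and a Leray--Hopf solution with $z(T)=0$.
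\end{thm}

A feedback with $|\mu(t)|\le C\sup_{s\le t}\|z(s)\|$ obeys this control bound with $\kappa=1$, by the energy inequality. Under the hypotheses of Theorem \ref{thm:sharp}, no such feedback, and in particular no bounded linear one, can therefore bring all nearby states to $y_e$ in a fixed time.

\section{Observability of the adjoint problem through the strain on a thin shell}

A symmetric stress acts on the adjoint state only through $\D\phi$. We therefore need an observability inequality in terms of $\D\phi$, uniform in the width of the shell. We combine Carleman estimates for velocity and vorticity, in the spirit of \cite{IPY}, but use only the elliptic estimate \eqref{IP}.

\begin{lemma}\label{lem:ell}
There is $C$ such that, for all large $s$, all $1\le r\le3/2$, $1/s\le\tau\le1/64$, $j\ge1$ and $\phi\in\calD((\A^*)^{j+1})$,
\begin{equation}\label{ell}
\|\phi\|\le e^{Cs}\Big(s^{-5j/4}\|(\A^*)^j\phi\|_{H^1}+\sum_{i=0}^js^{-5i/4}\|\D(\A^*)^i\phi\|_{L^2(S_2)}\Big).
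\end{equation}
\end{lemma}

\begin{proof}
Constants denoted by $C_0$ are independent of $\lambda$. Those denoted by $C$ may depend on $\lambda$, and $s$ is large in terms of $\lambda$. No constant depends on $s,r,\tau$.

\smallskip\noindent\underline{Step 1: a scalar estimate}. Let $\Theta_+$ be the weight in \eqref{IP} for the ball $B_{1/2}$, and let $\Theta_-$ be the weight for a fixed ball in $B_3\setminus\overline{B_2}$. On $\Omega\setminus S_1$, put $\Theta=\Theta_+$ where $|x|>r$ and $\Theta=\Theta_-$ where $|x|<r$. Write $\|u\|_*=\|e^{s\Theta}u\|_{L^2(\Omega\setminus S_1)}$. If $u\in H^1(\Omega)$ and $\Delta u=g+\dv G$, we claim that
\begin{align}
\|\nabla u\|_*+s\|u\|_*&\le C_0s^{1/2}\|\Theta^{1/2}G\|_*+\mathcal Q,\label{Ca}\\
s\lambda\|\Theta^{1/2}u\|_*&\le C_0s^{1/2}\|G\|_*+\mathcal Q,\label{Cb}
\end{align}
where
\[
\mathcal Q=C_0s^{1/4}e^s\|u\|_{H^{1/2}(\Gamma)}+C_0s^{-1/2}\|g\|_*+e^{Cs}\|(u,g,G)\|_{L^2(S_1)} .
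\]
Take a radial cutoff $\chi$, equal to $0$ for $|x|\le r-\tau$ and to $1$ for $|x|\ge r+\tau$, with $|\nabla^m\chi|\le C_0s^m$ for $m\le2$. For $\vartheta\in C^2$,
\[
\Delta(\vartheta u)=(\vartheta g-\nabla\vartheta\cdot G-u\Delta\vartheta)+\dv(\vartheta G+2u\nabla\vartheta).
\]
Apply \eqref{IP} to $\chi u$ with the weight $\Theta_+$, and to $(1-\chi)u$ with the weight $\Theta_-$. The sum of the two estimates gives \eqref{Ca}.

For \eqref{Cb}, use instead $\vartheta=\chi\Theta_+^{-1/2}$ and $\vartheta=(1-\chi)\Theta_-^{-1/2}$. Outside $S_1$ we have $|\nabla\vartheta|\le C_0\lambda\Theta^{-1/2}$ and $|\Delta\vartheta|\le C_0\lambda^2$. The additional terms are thus bounded by
\[
C_0s^{-1/2}\lambda\|G\|_*+C_0(s^{-1/2}\lambda^2+s^{1/2}\lambda)\|u\|_* .
\]
For large $s$, the first is dominated by the right side of \eqref{Cb}, and the second is absorbed on the left.

\smallskip\noindent\underline{Step 2: removal of a rigid motion}. Fix a ball of radius $2\tau$ centered on the sphere $|x|=r$. Let $\calR\phi$ be the $L^2$-projection of $\phi$, on this ball, onto the infinitesimal rigid motions. Let $|\cdot|$ be a fixed norm on that finite-dimensional space.

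The shell $S_1$ is covered by $O(\tau^{-2})$ such balls, all contained in $S_2$. Each is linked to the first by a chain of $O(\tau^{-1})$ such balls, in which consecutive ones share a ball of radius $\tau$. Korn's inequality on each ball, followed by comparison of the rigid motions on the overlaps, gives
\begin{equation}\label{Korn}
\|\phi-\calR\phi\|_{H^1(S_1)}\le s^{C}\|\D\phi\|_{L^2(S_2)},\qquad|\calR\phi|\le s^C\|\phi\|.
\end{equation}
For $\phi\in V$, put $\psi=\phi-\calR\phi$, $\zeta=\curl\psi$, and
\[
N(\phi)=\|\nabla\psi\|_*+s\|\psi\|_*+s^{1/2}\|\Theta^{1/2}\zeta\|_* .
\]
On $\Gamma$ we have $\psi=-\calR\phi$, and a rigid motion that vanishes on $\Gamma$ is zero. The trace inequality in $\Omega\setminus\overline{B_2}$, together with $\Theta\ge1$, therefore yields
\begin{equation}\label{rigid}
e^s|\calR\phi|\le C_0e^s\|\psi\|_{L^2(\Gamma)}\le C_0s^{-1/2}N(\phi).
\end{equation}

Now let $\phi\in\calD((\A^*)^2)$ and $\phi_1=\A^*\phi$, and define $\psi_1,\zeta_1$ from $\phi_1$ in the same way. Let $\calE$ denote any quantity bounded by $e^{Cs}(\|\D\phi\|_{L^2(S_2)}+\|\D\phi_1\|_{L^2(S_2)})$. With the usual conventions for $\curl$ when $d=2$,
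\begin{equation}\label{sys}
\Delta\psi=-\curl\zeta,\qquad\Delta\zeta=\zeta_1+c-2\curl\big((\D\psi)y_e\big),\qquad c=\curl\calR\phi_1 .
\end{equation}
Here $c$ is constant. Testing the second equation against a bump function in $S_1$, and using \eqref{Korn}, gives $|c|\le\calE$.

The projection $P$ annihilates constant fields. Hence the identity $\phi_1=P\psi_1+P\calR\phi_1$ implies $\|\phi_1\|\le\|\psi_1\|+C_0|c|$. By Stokes regularity, $\|\phi\|_{H^2}\le C_0(\|\phi_1\|+\|\D\psi\|)$. Using \eqref{Korn} and \eqref{rigid}, we deduce that
\begin{equation}\label{trace}
e^s\|\zeta\|_{H^{1/2}(\Gamma)}\le C_0e^s\big(\|\phi\|_{H^2}+|\calR\phi|\big)\le C_0\big(N(\phi)+s^{-1}N(\phi_1)\big)+\calE .
\end{equation}

\smallskip\noindent\underline{Step 3: absorption and iteration}. Apply \eqref{Ca} to the first equation in \eqref{sys}, and use \eqref{rigid}. This gives
\[
N(\phi)\le C_0s^{-1/4}N(\phi)+C_0s^{1/2}\|\Theta^{1/2}\zeta\|_*+\calE .
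\]
Apply \eqref{Cb} to the second equation, and use \eqref{trace} and $\|\zeta_1\|_*\le s^{-1/2}N(\phi_1)$. After division by $\lambda s^{1/2}$, this gives
\[
s^{1/2}\|\Theta^{1/2}\zeta\|_*\le C_0\lambda^{-1}\big(N(\phi)+s^{-5/4}N(\phi_1)\big)+\calE .
\]
Fix $\lambda$ large. For all large $s$ it follows that
\[
N(\phi)\le s^{-5/4}N(\A^*\phi)+\calE .
\]
Iterate this inequality $j$ times. By \eqref{Korn} and \eqref{rigid}, every $\phi\in V$ satisfies $\|\phi\|\le CN(\phi)+s^C\|\D\phi\|_{L^2(S_2)}$ and $N(\phi)\le e^{Cs}\|\phi\|_{H^1}$. This proves \eqref{ell}.
\end{proof}

\begin{lemma}\label{lem:obs}
There is $C_*$ such that the following holds for large $\ell$, with the parameters \eqref{par}. If $\phi\in H$, $\|\phi\|=1$, $\Phi(t)=e^{t\A^*}\phi$ and $I=[5h/4,7h/4]$, then
\begin{equation}\label{obs}
\|\Phi(2h)\|^2\le\tfrac12e^{-2\ell}+e^{C_*\ell}\int_I\|\D\Phi(t)\|_{L^2(S_2)}^2\,dt .
\end{equation}
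\end{lemma}

\begin{proof}
By \eqref{sg1}, $\Phi$ is holomorphic with values in $H^1$ on the disc $|t-3h/2|\le h$, and $\|\Phi\|_{H^1}\le Ch^{-1/2}\le\ell$ there. Let $m=\max_I\|\D\Phi\|_{L^2(S_2)}\le\ell$. The two-constants theorem, on the disc slit along $I$, gives an absolute constant $\gamma\in(0,1)$ such that
\[
\|\D\Phi(t)\|_{L^2(S_2)}\le\ell m^\gamma\qquad\text{for }|t-3h/2|\le h/2 .
\]
Apply Lemma \ref{lem:ell} to $\Phi(3h/2)$ with $s=K_0\ell$, $K_0\ge1$, and
\[
j=\lfloor hs^{5/4}/6\rfloor=\lfloor K_0^{5/4}\ell/6\rfloor .
\]
We have $(\A^*)^i\Phi=\Phi^{(i)}$, and $s^{-5i/4}\,i!\,(2/h)^i\le3^{-i}$ for $i\le j$. Cauchy's inequalities therefore give
\[
\|\Phi(2h)\|\le C\|\Phi(3h/2)\|\le C\ell e^{CK_0\ell}(3^{-j}+m^\gamma).
\]
Since $5/4>1$, we can fix $K_0$ so that the first term on the right is at most $e^{-2\ell}$. Young's inequality then gives $\|\Phi(2h)\|^2\le3e^{-4\ell}+e^{C\ell}m^3$.

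Finally, $\|\Phi'\|_{H^1}\le2\ell/h$ on $I$. Thus $\|\D\Phi\|_{L^2(S_2)}\ge m/2$ on a subinterval of $I$ of length $mh/(4\ell)$. Hence $m^3\le16\ell h^{-1}\int_I\|\D\Phi\|^2_{L^2(S_2)}$, and \eqref{obs} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:w}: $\ell^2$ stresses contract the linearized problem}

\noindent\underline{Step 1: singular values}. The singular values of $e^{t\A^*}$ on $H$ satisfy
\begin{equation}\label{sv}
s_j(e^{t\A^*})\le\exp\big(t(C-cj^{2/d})\big).
\end{equation}
This is the classical volume estimate \cite{CF}, which we recall. The logarithmic derivative of the volume spanned by $j$ solutions is $\sum_{i\le j}(\A^*e_i,e_i)$, where $(e_i)$ is an orthonormal basis of their span. This sum is at most
\[
Cj-\tfrac12\sum_{i\le j}\|\nabla e_i\|^2\le Cj-\tfrac12\sum_{i\le j}\Lambda_i\le Cj-cj^{1+2/d}.
\]
Integration bounds the product $s_1\cdots s_j$, which is at least $s_j^j$. This gives \eqref{sv}.

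Put $\epsilon=e^{-(C_*+3)\ell}$. Since $d\le3$, we have $hJ^{2/d}\ge\ell^{13/12}$. For large $\ell$ it follows that
\begin{equation}\label{sJ}
s_J(e^{(h/2)\A^*})\le\epsilon .
\end{equation}

\noindent\underline{Step 2: choice of the stresses}. Let $e_1,\dots,e_{J-1}$ be the first left singular vectors of $e^{(h/2)\A^*}$, and put $g_j=e^{(h/2)\A^*}e_j$. Let $\Phi$ be as in Lemma \ref{lem:obs} and let $t\in I$. Write $\Phi(t)=(e^{(h/2)\A^*})^2\Phi(t-h)$. By \eqref{sJ} and \eqref{sg1}, there are numbers $c_j(t)$ with
\[
\sum_{j<J}c_j^2\le C,\qquad\Big\|\Phi(t)-\sum_{j<J}c_jg_j\Big\|_{H^1}\le Ch^{-1/2}\epsilon .
\]
Take $\chi_1\in C_c^\infty(S_3)$ with $0\le\chi_1\le1$, $\chi_1=1$ on $S_2$ and $|\nabla\chi_1|\le C\ell$. Then $\|\chi_1\D g_j\|_{H^1}\le C\ell^2$. Let $\Sigma_j^0$ be the mollification of $\chi_1\D g_j$ at scale $\epsilon$. It is symmetric and supported in $S_4$, and it satisfies $\|\Sigma_j^0\|_{C^3}\le e^{C\ell}$ and $\|\Sigma_j^0-\chi_1\D g_j\|\le C\ell^2\epsilon$. Consequently, on $I$,
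\begin{align*}
\|\D\Phi\|_{L^2(S_2)}^2\le(\chi_1\D\Phi,\D\Phi)&\le C\Big(\sum_{j<J}(\Sigma_j^0,\nabla\Phi)^2\Big)^{1/2}+C\ell^4\epsilon\\
&\le\epsilon^{-1}\sum_{j<J}(\Sigma_j^0,\nabla\Phi)^2+C\ell^4\epsilon .
\end{align*}
Set $\Sigma_j=\epsilon^{-1}\Sigma_j^0$ for $j<J$, and $\Sigma_J=-\sum_{j<J}\Sigma_j$. Define
\[
G_j(t)=e^{(2h-t)\A}P\dv\Sigma_j,\qquad\calG\phi=\int_0^h\theta(t/h)^2\sum_{j=1}^J(\phi,G_j(t))\,G_j(t)\,dt .
\]
The operator $\calG$ is self-adjoint and nonnegative on $H$, and $(\phi,G_j(t))=-(\Sigma_j,\nabla\Phi(2h-t))$. Lemma \ref{lem:obs} and homogeneity give, for large $\ell$,
\begin{equation}\label{gram}
\|e^{2h\A^*}\phi\|^2\le e^{-2\ell}\|\phi\|^2+(\calG\phi,\phi)\qquad(\phi\in H).
\end{equation}

\noindent\underline{Step 3: duality}. Put $p_j(t)=e^{2h\A^*}(e^{-2\ell}+\calG)^{-1}G_j(t)$. Given $w_0$, let $\phi=(e^{-2\ell}+\calG)^{-1}e^{2h\A}w_0$. Then $(w_0,p_j(t))=(\phi,G_j(t))$, so the solution of \eqref{w} satisfies
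\[
w(2h)=e^{2h\A}w_0-\calG\phi=e^{-2\ell}\phi .
\]
Let $Q$ be the right side of \eqref{gram} for this $\phi$. Then $Q=(w_0,e^{2h\A^*}\phi)\le\|w_0\|Q^{1/2}$. Hence $e^{-\ell}\|\phi\|\le\|w_0\|$, that is, $\|w(2h)\|\le e^{-\ell}\|w_0\|$.

By analyticity, $\|p_j^{(m)}\|\le C_mh^{-m}e^{C\ell}$, with $C$ independent of $m$. Divide all $p_j$, and multiply all $\Sigma_j$, by one factor $e^{C'\ell}$ with $C'$ large. This leaves \eqref{w} unchanged and gives \eqref{Sp}. \qed

\section{Proof of Theorem \ref{thm:b}: construction of the actuator}

Fix $n$ and drop it from the notation when no confusion can arise. In this section and the next, $X\lesssim Y$ means $X\le e^{C\ell}Y$ with $C$ \emph{independent of $a$, $n$ and $j$}. Put
\[
k=\delta^{-10},\qquad k_l=ke^{l/\ell}\quad(1\le l\le J),\qquad\rho=\delta^{11},\qquad\calT_j=i\sigma_j(i\sigma_j-\A)^{-1}.
\]
Thus $\sigma_l=k_l^2$, $k\le k_l\le e^\ell k$ and $\rho k=\delta$. By \eqref{res},
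\begin{equation}\label{T}
\|\calT_jg\|_{H^m}+\|\calT_j^*g\|_{H^m}\le C\sigma_j^{m/2}\|g\|\lesssim k^m\|g\|\qquad(m=0,1,2).
\end{equation}

\noindent\underline{Step 1: inversion of a Cauchy matrix}. A shear wave of wave number $k_l$, forced at frequency $\sigma_j$, responds with the squared gain
\[
\Big|\frac{i\sigma_j}{i\sigma_j+k_l^2}\Big|^2=\frac{\alpha_j}{\alpha_j+\alpha_l},\qquad\alpha_l=e^{4l/\ell}.
\]
By Cauchy's formula, the inverse of the matrix $[(\alpha_j+\alpha_l)^{-1}]_{j,l\le J}$ has the entries
\[
\frac{4\alpha_j\alpha_l}{\alpha_j+\alpha_l}\,\Pi_j\Pi_l,\qquad\Pi_j=\prod_{i\ne j}\frac{\alpha_j+\alpha_i}{\alpha_j-\alpha_i}.
\]
We have $1\le\alpha_l\le e^{4\ell}$ and
\[
\log|\Pi_j|\le2\sum_{m\ge1}\log\coth\frac{2m}\ell\le\ell\int_0^\infty\log\coth t\,dt=C\ell .
\]
Thus the inverse has norm at most $e^{C\ell}$, although the matrix has order $\ell^2$. Hence there are symmetric fields $R_l\in C_c^\infty(S_4)$ with
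\begin{equation}\label{R}
\sum_{l=1}^J\frac{\alpha_j}{\alpha_j+\alpha_l}R_l=\Sigma_j\quad(1\le j\le J),\qquad\|R_l\|_{C^3}\lesssim1 .
\end{equation}

\noindent\underline{Step 2: a sum of waves with the prescribed responses}. Let $\mathbf e_\beta$ run through the coordinate vectors $\hat e_i$ and the vectors $(\hat e_i\pm\hat e_{i'})/\sqrt2$, $i<i'$. The matrices $\mathbf e_\beta\otimes\mathbf e_\beta$ span the symmetric matrices, and their sum is $d\,\mathrm{Id}$. Choose linear forms $\gamma_\beta$ such that $R=\sum_\beta\gamma_\beta(R)\,\mathbf e_\beta\otimes\mathbf e_\beta$ for symmetric $R$. Choose also pairwise non-parallel unit vectors $\xi_\beta\perp\mathbf e_\beta$.

Take $\chi_2\in C_c^\infty(S_5)$, equal to $1$ on $S_4$, with $\|\chi_2\|_{C^3}\le C\ell^3$. Set
\[
c_0=1+2\max_{l,\beta}\|\gamma_\beta(R_l)\|_{L^\infty},\qquad c_{l\beta}=2\chi_2\sqrt{c_0+\gamma_\beta(R_l)} .
\]
Then $\|c_{l\beta}\|_{C^3}\lesssim1$ and
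\begin{equation}\label{rank1}
\tfrac14\sum_\beta c_{l\beta}^2\,\mathbf e_\beta\otimes\mathbf e_\beta=R_l+d\,c_0\chi_2^2\,\mathrm{Id}.
\end{equation}
Define
\[
\Psi_l=k_l^{-1}\sum_\beta c_{l\beta}\sin(k_l\xi_\beta\cdot x)\,(\mathbf e_\beta\otimes\xi_\beta-\xi_\beta\otimes\mathbf e_\beta),\qquad v_l^0=\sum_\beta c_{l\beta}\cos(k_l\xi_\beta\cdot x)\,\mathbf e_\beta,
\]
and put $v_l=\dv\Psi_l$, $\Psi=\sum_l\Psi_l$ and $v=\dv\Psi$. The fields $v_l$ are solenoidal, because $\Psi_l$ is antisymmetric. Differentiation gives
\begin{equation}\label{Psi}
\|\Psi\|_{L^\infty}\lesssim k^{-1},\quad\|\nabla\Psi\|_{L^\infty}\lesssim1,\quad\|v_l-v_l^0\|\lesssim k^{-1},\quad\|(\A+k_l^2)v_l\|\lesssim k .
\end{equation}
From the identity $(i\sigma_j+k_l^2)\calT_jv_l=i\sigma_jv_l+\calT_j(\A+k_l^2)v_l$ we obtain
\begin{equation}\label{W0}
\|\calT_jv-W_j^0\|\lesssim k^{-1},\qquad W_j^0:=\sum_l\frac{i\sigma_j}{i\sigma_j+k_l^2}\,v_l^0,\qquad\|W_j^0\|\lesssim1 .
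\end{equation}

Expand $\frac12\re(W_j^0\otimes\overline{W_j^0})$. By \eqref{R} and \eqref{rank1}, its non-oscillating part is $\Sigma_j$ plus a scalar function times $\mathrm{Id}$. The latter is orthogonal to $\nabla\phi$ when $\dv\phi=0$. Every other term oscillates with a wave vector $k_l\xi_\beta\pm k_{l'}\xi_{\beta'}$ of length at least $ck/\ell$. One integration by parts gives
\begin{equation}\label{main}
\big|\big(\tfrac12\re(W_j^0\otimes\overline{W_j^0})-\Sigma_j,\nabla\phi\big)\big|\lesssim k^{-1}\|\phi\|_{H^2}\qquad(\phi\in\calD(A)).
\end{equation}

\noindent\underline{Step 3: replacement of the waves by a steady Euler flow}. We cannot use $v$ itself, because its Reynolds stress would overwhelm the weaker signals of all later levels. We replace it by a steady Euler flow with almost the same response at the frequencies $\sigma_j$.

A compactly supported solenoidal field $U$ has zero mean, and its matrix of first moments $[\int U_ix_{i'}\,dx]$ is antisymmetric. For the flow of Section \ref{sec:aux}(c) this matrix is nonzero. Let $(E^\iota)$ be a basis of the antisymmetric matrices. By rotating, shrinking, translating and multiplying that flow by constants, we obtain steady Euler flows $U^\iota$, with disjoint supports in $(0,1)^d$, such that
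\[
\int U^\iota_i\,x_{i'}\,dx=-E^\iota_{ii'} .
\]
Write $\Psi=\sum_\iota\psi_\iota E^\iota$ and define
\[
\widetilde b_n(x)=\rho^{-1}\sum_{\mathbf m\in\mathbb Z^d}\sum_\iota\psi_\iota(\rho\mathbf m)\,U^\iota(x/\rho-\mathbf m).
\]
This finite sum is a steady Euler flow. For large $a$, every cube $Q=\rho(\mathbf m+[0,1]^d)$ that meets $S_5$ lies in $S_6$. So $\widetilde b_n$ is supported in $S_6$. It has zero mean on each cube, and by \eqref{Psi},
\begin{equation}\label{bt}
\|\widetilde b_n\|_{C^m}\lesssim\delta^{-1}\rho^{-m}\qquad(m=0,1,2).
\end{equation}

Let $\phi\in H^2(\Omega)$. On a cube $Q$ that meets $S_5$, let $\phi_Q$ be the affine field with the same mean and the same mean gradient as $\phi$. Then $\|\phi-\phi_Q\|_{L^2(Q)}\le C\rho^2\|\nabla^2\phi\|_{L^2(Q)}$. By the choice of moments,
\[
\int_Q\widetilde b_n\cdot\phi_Q\,dx=-\int_Q\Psi(\rho\mathbf m):\nabla\phi\,dx .
\]
On the other hand, $(v,\phi)=-(\Psi,\nabla\phi)$. Summing over the cubes, we find
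\[
|(\widetilde b_n-v,\phi)|\lesssim\rho\|\phi\|_{H^1}+\delta^{-1}\rho^2\|\phi\|_{H^2}.
\]
Take $\phi=\calT_j^*g$, and use \eqref{T} and $\rho k=\delta$. This gives $\|\calT_j(\widetilde b_n-v)\|\lesssim\delta$. Together with \eqref{W0} and \eqref{main}, it yields
\begin{equation}\label{one}
\|\calT_j\widetilde b_n\|\lesssim1,\qquad\big|\big(\tfrac12\re(\calT_j\widetilde b_n\otimes\overline{\calT_j\widetilde b_n})-\Sigma_j,\nabla\phi\big)\big|\lesssim\delta\|\phi\|_{W^{2,6}}\qquad(\phi\in V\cap W^{2,6}).
\end{equation}

\noindent\underline{Step 4: summation over the levels}. Define
\[
b_n=\delta_n^3\,\widetilde b_n,\qquad b=\sum_{n\ge1}b_n .
\]
For large $a$, \eqref{bt} gives $\|b_n\|_{C^m}\le2^{-n}\delta_n\rho_n^{-m}$ for $m\le2$. By interpolation, $\|b_n\|_{C^{1/11}}\le C2^{-n}$. Hence $b$ is solenoidal and has the regularity, support and bound stated in the theorem.

Split $b=b^-+b_n+b^+$, where $b^-=\sum_{m<n}b_m$. The shells are disjoint, so $b^-$ is a steady Euler flow whose support does not meet that of $b_n$. The choice $M=22a$ gives $\|b^-\|_{C^2}\le e^{22a\ell_n/M}=e^{\ell_n}$. Therefore
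\[
\|\calT_jb^--b^-\|=\|(i\sigma_j-\A)^{-1}\A b^-\|\lesssim\delta^{20}.
\]
Each $b_m$ has zero mean on cubes of side $\rho_m$, so $|(b^+,\phi)|\le C\rho_{n+1}\|\phi\|_{H^1}$. By \eqref{T}, it follows that $\|\calT_jb^+\|\lesssim k\rho_{n+1}\le\delta^{20}$. Thus
\begin{equation}\label{split}
W_{n,j}=\delta^{-3}b^-+Y+Y',\qquad Y=\calT_j\widetilde b_n,\qquad\|Y'\|\lesssim\delta^{17}.
\end{equation}

Insert \eqref{split} into the left side of \eqref{stress}, with $\|\phi\|_{W^{2,6}}=1$. The terms containing $Y'$ are $\lesssim\delta^{14}$. The term $(b^-\otimes b^-,\nabla\phi)$ is exactly zero, since $b^-$ is a steady Euler flow. The term quadratic in $Y$ is handled by \eqref{one}. There remains the cross term
\[
\delta^{-3}\re(Y,g),\qquad g=P\big((\D\phi)b^-\big),\qquad\|g\|_{H^1}\lesssim1 .
\]
By disjointness of the supports, $(\widetilde b_n,g)=(\widetilde b_n,(\D\phi)b^-)=0$. Moreover $Y=\widetilde b_n+(i\sigma_j)^{-1}\A Y$. Green's formula, the trace inequality, \eqref{T} and \eqref{bt} give
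\begin{align*}
|(Y,g)|=\sigma_j^{-1}|(\A Y,g)|&\le C\sigma_j^{-1}\|Y\|_{H^1}^{1/2}\|Y\|_{H^2}^{1/2}\|g\|_{H^1}\\
&\le C\sigma_j^{-1/4}\|\widetilde b_n\|\,\|g\|_{H^1}\lesssim\delta^5\delta^{-1}.
\end{align*}
So the cross term is $\lesssim\delta$, and \eqref{stress} is proved. \qed

\section{Proof of Theorem \ref{thm:z}: finite-time decay of the nonlinear $z$-dynamics}

We first study one sampling interval $[0,3h]$ at a fixed level $n$. Let $X=\|z_0\|\in(0,1)$ and $\mu=F_n(\cdot,z_0)$. Put
\[
u_j(t)=\theta(t/h)\sqrt{X+(z_0,p_j(t))},\qquad\text{so that}\qquad\mu(t)=\delta^{-3}\sum_ju_j(t)\re(i\sigma_je^{i\sigma_jt}).
\]
By \eqref{Sp},
\begin{equation}\label{u}
|u_j^{(m)}|\le C_mh^{-m}X^{1/2},\qquad\sum_ju_j^2\,\Sigma_j=\theta(t/h)^2\sum_j(z_0,p_j)\,\Sigma_j,\qquad|\mu|\lesssim\delta^{-23}X^{1/2}.
\end{equation}
The terms of order $X^{1/2}$ and $X$ in the expansion of $z$ are
\[
z_1(t)=\int_0^te^{(t-s)\A}b\,\mu(s)\,ds,\qquad z_2(t)=e^{t\A}z_0-\int_0^{\min(t,h)}e^{(t-s)\A}P\dv(z_1\otimes z_1)\,ds .
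\]

\noindent\underline{Step 1: averaging, and the choice of $a$}. Write $\mathcal S_j=(i\sigma_j-\A)^{-1}$. Two integrations by parts give
\[
z_1(t)=\re\sum_j\Big[u_j(t)e^{i\sigma_jt}W_j-u_j'(t)e^{i\sigma_jt}\mathcal S_jW_j+\int_0^tu_j''(s)e^{i\sigma_js}e^{(t-s)\A}\mathcal S_jW_j\,ds\Big].
\]
Since $\|W_j\|\le C\delta^{-3}$, the last two terms have norm $\lesssim\delta^{17}X^{1/2}$. Hence, on $[0,h]$ and up to an error $\lesssim\delta^{14}X$ in $L^1(\Omega)$, the tensor $z_1\otimes z_1$ is the sum of
\[
\sum_ju_j^2\,\tfrac12\re(W_j\otimes\overline{W_j})
\]
and of $O(J^2)$ terms $u_ju_le^{i\varsigma t}\,\Xi(x)$. In these terms $\|\Xi\|_{L^1}\le C\delta^{-6}$, and $\varsigma=\pm\sigma_j\pm\sigma_l$ satisfies $|\varsigma|\ge\delta^{-20}/\ell$.

Let $\phi\in H$ with $\|\phi\|=1$, and let $\Phi(t)=e^{t\A^*}\phi$. Let $w$ solve \eqref{w} with $w_0=z_0$. By \eqref{u},
\[
(z_2(2h)-w(2h),\phi)=\int_0^h\Big(z_1\otimes z_1-\sum_ju_j^2\,\Sigma_j,\ \nabla\Phi(2h-t)\Big)dt .
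\]
By \eqref{sg2}, $\Phi$ and $\Phi'$ are $\lesssim1$ in $W^{2,6}$ on $[h,2h]$. After one integration by parts in $t$, the oscillating terms contribute $\lesssim\delta^{14}X$. By \eqref{stress}, the remaining terms contribute $\lesssim\delta X$. Thus $\|z_2(2h)-w(2h)\|\le e^{C\ell}\delta X$, with $C$ independent of $a$.

\emph{We now fix $a$} so large that Theorem \ref{thm:b} applies, and that $e^{C\ell}\delta\le e^{-\ell}$ both for this constant $C$ and for the one in \eqref{u}. Theorem \ref{thm:w} then gives
\begin{equation}\label{z2}
\|z_2(t)\|\le Ce^{-\ell}X\quad(2h\le t\le3h),\qquad|\mu|\le Z:=\delta^{-24}X^{1/2}.
\end{equation}
Given $\kappa$, fix an integer
\[
L\ge\max\Big\{448a,\ \frac{24a}{1/2-\kappa}\Big\}.
\]
From now on, constants may depend on $a$ and $L$, and $n=n(z_0)$. Thus $e^{-LM\ell}<X\le e^{-L\ell}$. It follows that
\begin{equation}\label{Z}
X\le Z^2,\qquad Z\le X^\kappa\le1,\qquad Z^{9/4}=\delta^{-54}X^{1/8}X\le e^{-2\ell}X .
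\end{equation}

\noindent\underline{Step 2: the first order term is negligible after time $h$}. For $h\le t\le3h$, we have $t-s\ge h/8$ on the support of $\mu$. Integrate by parts $N$ times in each integral $\int e^{i\sigma_js}u_j(s)e^{(t-s)\A}b\,ds$, differentiating the factor $u_j(s)e^{(t-s)\A}b$. By \eqref{sg2} and \eqref{u},
\[
\|z_1(t)\|_{H^1}\le C_N\ell^3\delta^{-23}(\delta^{20}/h)^NX^{1/2}\le C_N\delta^{N-24}X^{1/2}.
\]
Choose $N$, independent of $n$, with $a(N-24)\ge2+LM/2$. Since $X^{1/2}>e^{-LM\ell/2}$, we obtain
\begin{equation}\label{z1}
\|z_1(t)\|_{H^1}\le Ce^{-2\ell}X\qquad(h\le t\le3h).
\end{equation}

\noindent\underline{Step 3: the remainder}. Let $z$ be any Leray--Hopf solution on $[0,3h]$. Unless indicated otherwise, the time norms below are taken over this interval. By \eqref{energy} and its linear counterpart, $z$ and $z_1$ are bounded by $CZ$ in $L^2(H^1)\cap L^{8/3}(L^4)$. We have
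\[
z(t)-z_1(t)=e^{t\A}z_0-\int_0^te^{(t-s)\A}P\dv(z\otimes z)\,ds .
\]
The kernel $t^{-1/2}$ in \eqref{sg3} belongs to $L^{4/3}(0,3)$. Young's inequality therefore gives
\[
\|z-z_1\|_{L^2(L^2)}\le C\big(X+\|z\otimes z\|_{L^{4/3}(L^2)}\big)\le CZ^2 .
\]
Interpolating with the bound in $L^2(H^1)$, we get $\|z-z_1\|_{L^2(L^4)}\le CZ^{5/4}$. Hence
\[
\|z\otimes z-z_1\otimes z_1\|_{L^1(L^2)}\le CZ^{9/4}.
\]
The function $z-z_1-z_2$ has zero initial value and solves the linear equation with source $-P\dv(z\otimes z-\mathbf 1_{(0,h)}z_1\otimes z_1)$. By \eqref{sg3}, \eqref{Z} and \eqref{z1},
\[
\|z-z_1-z_2\|_{L^1(L^2)}\le C\big(Z^{9/4}+\|z_1\|^2_{L^2(h,3h;L^4)}\big)\le Ce^{-2\ell}X .
\]
Together with \eqref{z2} and \eqref{z1}, this gives $h^{-1}\int_{2h}^{3h}\|z(s)\|\,ds\le Ce^{-\ell}X$.

The control vanishes on $[2h,3h]$. So \eqref{energy} gives $\|z(3h)\|\le C\|z(s)\|$ for almost every $s$ in this interval. If $\varepsilon$ is small and $X\le\varepsilon$, then $\ell$ is large, and we conclude that
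\begin{equation}\label{step}
\|z(3h)\|\le Ce^{-\ell}X\le e^{-\ell/2}\|z_0\|,\qquad\sup_{[0,3h]}\big(\|z\|+|\mu|\big)\le C\|z_0\|^\kappa .
\end{equation}

\noindent\underline{Step 4: iteration}. By \eqref{step}, the norms $\|z(t_i)\|$ decrease at least geometrically. Hence the rule \eqref{law} remains defined, and the levels $n_i$ do not decrease. Each step at level $n$ gains the factor $e^{-\ell_n/2}$. By \eqref{level}, at most $2LM$ steps are therefore made at any one level. It follows that
\[
T_*\le6LM\sum_{n\ge n(z_0)}M^{-n/4}\le C\ell_{n(z_0)}^{-1/4}\le C\Big(\log\frac1{\|z_0\|}\Big)^{-1/4}.
\]
On $[t_i,t_{i+1}]$ we have $\|z\|+|\mu|\le C\|z(t_i)\|^\kappa$. This gives the last bound in \eqref{zconc}. It also shows that $z(t)\to0$ in $H$ and $\mu(t)\to0$ as $t\uparrow T_*$. The input is smooth on each sampling interval and vanishes near its endpoints, so it is continuous on $[0,\infty)$.

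The weak formulations and the energy inequalities on consecutive intervals add up, and they pass to the limit at $T_*$. By \eqref{energy}, the only Leray--Hopf continuation from $z(T_*)=0$ with $\mu=0$ is zero. This completes the proof. \qed

\section{Proof of Theorem \ref{thm:y}: the $y$-problem, Besov regularity and the pressure}

Part (i) is Theorem \ref{thm:z}, written for $y=y_e+z$ in the original variables. The case $y_0=y_e$ is trivial, with $T_*=0$. The number $a$, and hence the actuator $b$, was fixed before $\kappa$.

For part (ii), note that $\Bes$ embeds in $H$. Let $z$ be any closed-loop solution, with input $\mu$. If $\|z_0\|_{\Bes}$ is small, part (i) gives $T_*\le1$ and $\|\mu\|_{L^\infty}\le C\|z_0\|_{\Bes}^\kappa$. We now regard $\mu b$ as a given force. Since $q>d$,
\[
\|(u\cdot\nabla)v\|_{L^p(0,1;L^q)}\le C\|u\|_{L^\infty(0,1;L^q)}\|v\|_{L^p(0,1;W^{2,q})}\le C\|u\|_{X_{p,q}}\|v\|_{X_{p,q}} .
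\]
As in \cite[Section 8]{LPT}, this estimate, Section \ref{sec:aux}(d) and the contraction principle give a solution $\widetilde z$ of \eqref{z} with
\[
\|\widetilde z\|_{X_{p,q}}\le C\big(\|z_0\|_{\Bes}+\|\mu\|_{L^\infty}\big)\le C\|z_0\|_{\Bes}^\kappa .
\]
By interpolation, $X_{p,q}\subset L^{2p}(0,1;W^{1,q})\subset L^2(0,1;H^1\cap L^\infty)$. Hence $\widetilde z\otimes\widetilde z\in L^2(0,1;L^2)$. So $\widetilde z$ satisfies the energy equality, and it lies in Serrin's class. By weak--strong uniqueness \cite{So}, $z=\widetilde z$ on $[0,1]$.

Thus every closed-loop solution is strong. If two of them agree at a sampling instant, they receive the same input on the next interval, and so they agree on that interval. Uniqueness follows by induction.

Finally, the momentum equation gives
\[
\nabla(\pi-\pi_e)=\mu b-z_t+\Delta z-(y_e\cdot\nabla)z-(z\cdot\nabla)y_e-(z\cdot\nabla)z .
\]
The right side is bounded in $L^p(0,1;L^q)$ by $C\|z_0\|_{\Bes}^\kappa$, and it vanishes for $t>T_*$. \qed

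\section{Proof of Theorem \ref{thm:sharp}: the obstruction to exponents above $1/2$}

Suppose that such constants exist. We may assume that $\kappa\le1$, $\varepsilon\le1$ and $b_k\in H$. Put $Z=\|z_0\|+\|\mu\|_{L^2(0,T)}$, so that $Z\le C\|Az_0\|^\kappa$. Test the equation against $e^{(T+1-t)\A^*}\phi$, $\phi\in H$. Using $z(T)=0$, \eqref{energy} and \eqref{sg2}, we get
\begin{equation}\label{lin}
\Big\|e^{(T+1)\A}z_0+\sum_k\int_0^T\mu_k(t)\,e^{(T+1-t)\A}b_k\,dt\Big\|\le CZ^2 .
\end{equation}

\noindent\underline{Case 1: a multiplicity greater than $K$}. Some eigenfunction $\phi$ of $\A^*$ is orthogonal to all the $b_k$. We may assume that $\re\phi\ne0$. Take $z_0=X\re\phi$, and pair the vector in \eqref{lin} with $\phi$. This gives $X\le CX^{2\kappa}$, which is false for small $X$.

\medskip\noindent\underline{Case 2: $d=3$}. The maps $t\mapsto e^{t\A}b_k$ are holomorphic near $[1,T+1]$. They are therefore approximated on this interval, within $Ce^{-cj}$, by $H$-valued polynomials of degree less than $j$. The coefficients of these polynomials span a space $E_j$ of dimension at most $Kj$. The sum in \eqref{lin} lies within $Ce^{-cj}Z$ of $E_j$.

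Choose a unit vector $w_0$, in the span of the first $Kj+1$ eigenfunctions of $A$, such that $e^{(T+1)\A}w_0\perp E_j$. We bound $w(t)=e^{t\A}w_0$ from below by the Dirichlet quotient argument of \cite{BTa}. Write $w'=-Aw+g$, where $\|g\|\le C\|\nabla w\|$. As long as $w\neq0$, the quotient $Q=\|\nabla w\|^2/\|w\|^2\ge\Lambda_1$ satisfies
\[
\tfrac12Q'=\frac{(g,Aw-Qw)-\|Aw-Qw\|^2}{\|w\|^2}\le CQ,\qquad(\log\|w\|)'\ge-CQ .
\]
Since $Q(0)\le\Lambda_{Kj+1}\le Cj^{2/3}$, it follows that $\|w(T+1)\|\ge e^{-Cj^{2/3}}$.

Take $z_0=Xw_0$ with $X=e^{-cj}$. For large $j$ we have $\|Az_0\|\le\varepsilon$ and $Z\le CjX^\kappa$. Project \eqref{lin} onto $E_j^\perp$ and divide by $X$. We obtain
\[
e^{-Cj^{2/3}}\le C\big(je^{-c\kappa j}+j^2e^{-c(2\kappa-1)j}\big),
\]
which is false for large $j$. \qed

\begin{thebibliography}{99}
\bibitem{AS} A. Agrachev, A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005).
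\bibitem{BaT} M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014).
\bibitem{BT} V. Barbu, R. Triggiani, Internal stabilization of Navier--Stokes equations with finite-dimensional controllers, \emph{Indiana Univ. Math. J.} 53 (2004).
\bibitem{BTa} C. Bardos, L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.} 50 (1973).
\bibitem{BM} K. Beauchard, F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, arXiv:1712.09790.
\bibitem{BDP} R. Buffe, A. Duca, H. Parada, Global approximate controllability for the Navier--Stokes equations with finite-dimensional localized forces, arXiv:2612.24546.
\bibitem{CF} P. Constantin, C. Foias, \emph{Navier--Stokes Equations}, University of Chicago Press, 1988.
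\bibitem{CLV} P. Constantin, J. La, V. Vicol, Remarks on a paper by Gavrilov: Grad--Shafranov equations, steady solutions of the three dimensional incompressible Euler equations with compactly supported velocities, and applications, arXiv:1903.11699.
\bibitem{CC} J.-M. Coron, E. Cr\'epeau, Exact boundary controllability of a nonlinear KdV equation with critical lengths, \emph{J. Eur. Math. Soc.} 6 (2004).
\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, \emph{Arch. Ration. Mech. Anal.} 225 (2017).
\bibitem{DS} C. De Lellis, L. Sz\'ekelyhidi, Dissipative continuous Euler flows, \emph{Invent. Math.} 193 (2013).
\bibitem{FGIP} E. Fern\'andez-Cara, S. Guerrero, O. Yu. Imanuvilov, J.-P. Puel, Local exact controllability of the Navier--Stokes system, \emph{J. Math. Pures Appl.} 83 (2004).
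\bibitem{Ga} A. V. Gavrilov, A steady Euler flow with compact support, \emph{Geom. Funct. Anal.} 29 (2019); arXiv:1810.08020.
\bibitem{HHLZ} F. Huang, J. Huang, Z. Liu, Y. Zhuo, Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier--Stokes equations, arXiv:2612.44243.
\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang, Y. Zhuo, Global controllability of the Navier--Stokes equations with a scalar control, arXiv:2612.48905.
\bibitem{HLZ} F. Huang, Z. Liu, Y. Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.
\bibitem{IP} O. Yu. Imanuvilov, J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems, \emph{Int. Math. Res. Not.} (2003), no.~16; announced in \emph{C. R. Math. Acad. Sci. Paris} 335 (2002), 33--38.
\bibitem{IPY} O. Yu. Imanuvilov, J.-P. Puel, M. Yamamoto, Carleman estimates for parabolic equations with nonhomogeneous boundary conditions, \emph{Chin. Ann. Math. Ser. B} 30 (2009).
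\bibitem{LPT} I. Lasiecka, B. Priyasad, R. Triggiani, Uniform stabilization of Navier--Stokes equations in critical $L^q$-based Sobolev and Besov spaces by finite dimensional interior localized feedback controls, \emph{Appl. Math. Optim.} 83 (2021); arXiv:2202.04190 (whose numbering is used here).
\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995).
\bibitem{So} H. Sohr, \emph{The Navier--Stokes Equations. An Elementary Functional Analytic Approach}, Birkh\"auser, 2001.
\bibitem{X} S. Xiang, Small-time local stabilization of the two dimensional incompressible Navier--Stokes equations, arXiv:2010.13696.
\bibitem{XXZ} S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.
\end{thebibliography}

\end{document}
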